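# CONSTRAINED *M*-ESTIMATION WHEN THE DIMENSION GROWS WITH THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

> Constrained *M*-estimates of multivariate location and scatter can attain the maximal breakdown point. They are known to be asymptotically normal when the dimension $p$ is fixed and the population problem has a unique, nondegenerate solution. Here finitely many location and shape components are shown to be asymptotically normal when $p\to\infty$ with $p/n$ bounded away from the threshold at which the estimates cease to exist. The $\rho$-function is smooth and concave, and the population is elliptical with squared radius of order $p$. No moment, uniqueness or nondegeneracy condition is needed, and the variances are estimated by explicit statistics. At the normal model, the biweighted estimates with maximal breakdown point are fully efficient whenever $p\to\infty$ and $\limsup p/n<1$, whereas other smooth concave $\rho$-functions can lose efficiency. These biweighted estimates are also almost surely unique for any data with a joint density, if $p\ge2$ and $n\ge p+14$. The results include *S*-estimates.

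*Key words and phrases.* Asymptotic normality, breakdown, high dimension, *S*-estimates, uniqueness.

**1. Introduction and summary.** A monotone *M*-estimate of location and scatter in $\mathbb R^p$ has breakdown point at most $1/(p+1)$ [Maronna (1976)]. The case for high breakdown estimates is therefore strongest when $p$ is large, and yet their distribution theory treats $p$ as fixed.

This is so for the constrained *M*-estimates, or *CM*-estimates, of Kent and Tyler (1996), hereafter KT. Their central result is that these estimates can have the maximal breakdown point (KT, Theorem 5.1) while being asymptotically normal with adjustable efficiency (KT, Theorem 6.4). Besides fixed $p$, the limit theorem has three hypotheses: the population problem has a unique solution, that solution is not a critical point on the boundary of the constraint, and a certain Jacobian is nonsingular. For elliptical populations and smooth concave $\rho$, we prove a limit theorem in which $p$ may be proportional to $n$ and none of the three is assumed.

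Given $x_1,\dots,x_n\in\mathbb R^p$, a vector $\mu$ and a positive definite matrix $V$, put $s_i=(x_i-\mu)'V^{-1}(x_i-\mu)/p$. A *CM*-estimate $(\hat\mu,\hat V)$ is a global minimizer of

$$L(\mu,V)=c\operatorname{ave}\rho(s_i)+p^{-1}\log\det V \tag{1.1}$$

subject to

$$\operatorname{ave}\rho(s_i)\le\varepsilon . \tag{1.2}$$

Here "ave" averages over $i$, the function $\rho$ increases from 0 to 1, $0<\varepsilon<1$, and $c\ge0$ is a fixed tuning constant. For $c>0$ this is the definition of KT, with their $\rho$-function equal to $\frac12cp\,\rho(s/p)$. For $c=0$ it is the *S*-estimate of Davies (1987). If $\varepsilon=(n-p)/(2n)$ and the data are in general position, the breakdown point is $\lceil (n-p)/2\rceil/n$, the largest that affine equivariance allows; see KT and, for $c=0$, Lopuhaä and Rousseeuw (1991).

Section 2 discusses earlier work and the idea of the proof. Section 3 treats the uniqueness of the estimates in finite samples. The main result, Theorem 4.1, is in Section 4. Section 5 applies it to efficiency at the normal model. The proofs of the theorems are in the Appendix.

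**2. Motivation.**

*Relationship to the theory for fixed dimension.* Asymptotic normality of *S*-estimates is due to Davies (1987) and Lopuhaä (1989), and was extended to structured covariance models by Lopuhaä, Gares and Ruiz-Gazen (2023). The uniqueness hypothesis on the population problem was studied by Tatsuoka and Tyler (2000) and Kent and Tyler (2001). All of this concerns fixed $p$. For the related redescending estimates of regression, Smucler (2016) obtains asymptotic normality essentially when $p^3/n\to0$.

Rocke (1996) and KT, Section 9, let first $n\to\infty$ and then $p\to\infty$, and find that the efficiency at the normal model tends to 1. Theorem 5.1 below shows that this iterated limit remains correct for the biweight when $p$ is proportional to $n$, and that it is incorrect for some other $\rho$.

*Relationship to monotone M-estimates.* The closest results in growing dimension concern monotone *M*-estimates of scatter with known location: Dümbgen (1998), Zhang, Cheng and Singer (2016), and especially Couillet, Pascal and Silverstein (2015). The last paper approximates Maronna's estimate by a weighted covariance matrix whose weights are a deterministic function of the radii of the observations. The leverage correction in (4.1) below appears there. Its proof uses the monotonicity of $s\rho'(s)$, which fails when $\rho$ is bounded.

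*The role of the weights.* A *CM*-estimate is also a weighted mean and covariance matrix, but its weights come from a nonconvex minimization. They need not be close to any function of the radii; Theorem 5.1(b), with all radii equal, is an example. For shape, we avoid identifying the weights by using laws of large numbers that hold for all bounded weight vectors at once.

For location no such law holds, since weights chosen after seeing the data can shift a mean by a constant. We show instead that the weights nearly minimize a second problem, which is unchanged when any observation is reflected through the center. The near minimizers of that problem can be covered by $e^{o(n)}$ small balls, too few to align with $n$ random signs. The idea of studying near minimizers through a small random perturbation is borrowed from disordered systems; see Aizenman and Wehr (1990) and Ding, Eldan and Zhai (2015). Rotation invariance then turns the size of the errors into a normal limit, as El Karoui, Bean, Bickel, Lim and Yu (2013) observed for regression.

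**3. Existence and uniqueness of the estimates.** The following condition is in force throughout.

CONDITION 3.1. *The function $\rho$ is concave and twice continuously differentiable on $[0,\infty)$, with $\rho(0)=0$, $\rho(\infty)=1$ and $(1+s)^2\rho''(s)$ bounded.*

Examples are the biweight $\rho(s)=1-(1-s)_+^3$ and the exponential $\rho(s)=1-e^{-s}$. Write $u=\rho'$ and $\psi(s)=su(s)$. Then $u$ is nonincreasing, $u(s)>0$ exactly when $\rho(s)<1$, and $\psi\le\rho$.

Let the data be in general position, with $p\ge2$. If $p/n<1-\varepsilon$, the minimizers form a nonempty compact set by KT, Theorem 3.1, whose proof also covers $c=0$. If $p/n>1-\varepsilon$, there is no minimizer, since $V$ can collapse onto a hyperplane through $p$ data points.

At a minimizer, at least $n(1-\varepsilon)$ indices have $u(s_i)>0$, so $\operatorname{ave}\psi(s_i)>0$. Moreover $\det V$ is minimal for the given value of $\operatorname{ave}\rho(s_i)$. The Lagrange conditions are therefore

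$$\hat\mu=\operatorname{ave}(w_ix_i)/\bar w,\qquad \hat V=\operatorname{ave}\{w_i(x_i-\hat\mu)(x_i-\hat\mu)'\}, \tag{3.1}$$

where $w_i=\kappa u(s_i)$, $\kappa=1/\operatorname{ave}\psi(s_i)\ge1$ and $\bar w=\operatorname{ave}w_i$.

KT, Section 4, leave open the general uniqueness of both the estimates and the functionals. For the estimates, a density is enough.

THEOREM 3.1. *Assume Condition 3.1, $p\ge2$ and $n(1-\varepsilon)\ge p+7$, and let $(x_1,\dots,x_n)$ have a density on $\mathbb R^{np}$. With probability 1, all CM-estimates have the same location and proportional scatter matrices. The estimate is almost surely unique if, in addition, either $c=0$, or $u(as)/u(s)$ is strictly decreasing on $\{s:u(as)>0\}$ for every $a>1$.*

Both examples above have the last property. The proof starts by differentiating with respect to the data, as in Cox (2020).

When there are ties, we select the minimizer for which $(s_1,\dots,s_n)$ is lexicographically smallest. By (3.1), this defines a single affine equivariant estimate.

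**4. Asymptotic normality under elliptical distributions.** Put $\gamma_n=p/n$. The dimension, the level $\varepsilon=\varepsilon_n$ and the population may all depend on $n$.

CONDITION 4.1.

(a) *$p\to\infty$, $\liminf\varepsilon_n>0$ and $\limsup(\gamma_n+\varepsilon_n)<1$.*

(b) *$x_i=t+R_i^{1/2}\Sigma^{1/2}z_i$, where $\Sigma$ is positive definite, the $z_i$ are independent and uniform on the sphere of radius $\sqrt p$, and the $R_i$ are i.i.d., positive and independent of the $z_i$. The laws of $\log R_1$ form a tight sequence.*

Part (b) covers the normal distribution, the multivariate $t$ and Cauchy distributions, and any fixed scale mixture of normals. It does not require unimodality.

With $s_i$, $w_i$ and $\kappa$ evaluated at the estimate, define

$$h_i=\gamma_nw_is_i,\qquad g_i=\frac{w_is_i}{1-h_i}, \tag{4.1}$$

and the statistics

$$\hat\alpha=\frac{\operatorname{ave}(w_ig_i)}{\operatorname{ave}(g_i)\,[\operatorname{ave}\{w_i+\frac2p\kappa s_iu'(s_i)\}]^2},\qquad 
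\hat\sigma=\frac{(1+\frac2p)\operatorname{ave}(g_i^2)}{[\operatorname{ave}\{g_i+\frac2p\kappa s_i\psi'(s_i)\}]^2}. \tag{4.2}$$

Let $\hat\tau=\operatorname{tr}(\Sigma^{-1}\hat V)/p$. As in KT, a *shape function* is a continuously differentiable function $H$ of a positive definite matrix such that $H(aV)=H(V)$ for $a>0$. Correlations and regression coefficients are examples. Let $N_k$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent centered normals, with variance 2 on the diagonal and 1 off it.

THEOREM 4.1. *Assume Conditions 3.1 and 4.1.*

(a) *With probability tending to 1, the quantities $\hat\alpha$, $\hat\sigma$ and $\hat\tau$ lie in a fixed compact subset of $(0,\infty)$. In probability,*

$$\frac{n(\hat\mu-t)'\Sigma^{-1}(\hat\mu-t)}{p\,\hat\alpha\hat\tau}\to1,\qquad 
\frac{n\operatorname{tr}\{(\Sigma^{-1}\hat V/\hat\tau-I)^2\}}{p^2\,\hat\sigma}\to1 .$$

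(b) *Fix $k$ and a shape function $H$ of $k\times k$ matrices. Let $B=B_n$ be nonrandom $p\times k$ matrices with $B'\Sigma B\to\Omega$, positive definite. Then, jointly and with independent limits,*

$$(n/\hat\alpha)^{1/2}(B'\hat VB)^{-1/2}B'(\hat\mu-t)\to_d\mathrm{Normal}_k(0,I),$$

$$(n/\hat\sigma)^{1/2}\{H(B'\hat VB)-H(B'\Sigma B)\}\to_d dH_\Omega(\Omega^{1/2}N_k\Omega^{1/2}).$$

These are the limit laws of the sample mean and sample covariance matrix under normality. Classical inference on finitely many location and shape components thus remains valid after multiplying the variances by $\hat\alpha$ and $\hat\sigma$. The theorem neither needs nor asserts that these two statistics converge. By Section 3, the threshold $1-\varepsilon$ for $p/n$ cannot be raised.

The terms in $2/p$ in (4.2) are negligible here. They are included for the case of fixed $p$. There, under the conditions of KT, strong consistency gives $\hat\alpha\hat\tau\to\alpha$ and $\hat\sigma\to\sigma_1$, the constants in their (7.10) and (7.13). Hence (b) holds in their setting too, with the same statistics.

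**5. Efficiency at the normal model.** For normal data, $\hat\alpha\hat\tau$ and $\hat\sigma$ are the asymptotic variances of the location and shape components relative to the classical estimates.

THEOREM 5.1. *Assume Conditions 3.1 and 4.1, and suppose $R_1\to1$ in probability, as it does for normal data.*

(a) *If $1-\rho$ is log-concave, then $\hat\alpha\hat\tau\to1$ and $\hat\sigma\to1$ in probability.*

(b) *Let $c=0$, $\gamma_n\to\gamma$, $\varepsilon_n\to\varepsilon$ and $\rho(s_0)=\varepsilon$. If*

$$\gamma s_0|\rho''(s_0)|>\rho'(s_0), \tag{5.1}$$

*then for some $\eta>0$ both $\hat\alpha\hat\tau$ and $\hat\sigma$ exceed $1+\eta$ with probability tending to 1.*

For any $\gamma>0$, (5.1) holds if the weight function falls steeply enough at $s_0$. The biweight satisfies (a). Since $\varepsilon_n=(n-p)/(2n)$ gives $\gamma_n+\varepsilon_n=(1+\gamma_n)/2$, the preceding results combine as follows.

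COROLLARY 5.1. *Let $\rho$ be the biweight, $c\ge0$ and $\varepsilon_n=(n-p)/(2n)$. Suppose the data are a normal sample, $p\to\infty$ and $\limsup p/n<1$. For large $n$ the CM-estimate is almost surely unique and has the maximal breakdown point. Its location and shape components are asymptotically normal with efficiency 1.*

The corollary makes no claim about bias under contamination, which can be large in high dimensions [Rocke (1996)].

## APPENDIX

**Proof of Theorem 3.1.** Let $m(X)$ be the minimum value for data $X$ in general position, and let $(\mu,V)$ attain it. Since $\operatorname{ave}\psi(s_i)>0$, the implicit function theorem gives a $C^1$ function $f$ near $X$, with $f(X)=0$, such that $\operatorname{ave}\rho(s_i)$ is unchanged for the data $\tilde X$ at $(\mu,e^{f(\tilde X)}V)$. Thus $m(\tilde X)\le m(X)+f(\tilde X)$, and the gradient of $f$ in $x_i$ at $X$ is $2w_iV^{-1}(x_i-\mu)/(np)$.

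Suppose two minimizers give different derivatives of $f$ in a coordinate direction $e$, and let $q$ be a rational number strictly between them. Then $r\mapsto m(X+re)-qr$ has a strict local maximum at 0. A function on a line has at most countably many strict local maxima. The set of such $X$ is analytic, hence measurable, and it is null by Fubini's theorem. So almost surely any two minimizers $(\mu,V)$ and $(\mu_*,V_*)$ satisfy

$$w_iV^{-1}(x_i-\mu)=w_i^*V_*^{-1}(x_i-\mu_*)\quad\text{for all }i. \tag{A.1}$$

Choose $N=p+7$ indices with $w_i^*>0$. For these,

$$(M-\theta_iI)(x_i-\mu)=b,$$

where $M=VV_*^{-1}$, $\theta_i=w_i/w_i^*$ and $b=M(\mu_*-\mu)$. The matrix $M$ is diagonalizable over $\mathbb R$.

Suppose $M$ is not scalar, and let its eigenvalues have multiplicities $d_j<p$. Such matrices form a set of dimension $p^2-\sum(d_j^2-1)$. If $\theta_i$ is not an eigenvalue, then $x_i$ is determined by $(M,\mu,b)$ and the single parameter $\theta_i$. If $\theta_i$ is the $j$th eigenvalue, then $x_i$ lies in a $d_j$-dimensional affine subspace determined by $(M,\mu,b)$. By general position, at most $d_j+1$ points lie in that subspace. The $N$ points therefore lie in a fixed semialgebraic set of dimension at most

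$$p^2-\sum(d_j^2-1)+2p+N+\sum(d_j+1)(d_j-1)=p^2+2p+N<Np .$$

This has probability 0, so $M=aI$. Also $b=0$, since otherwise the $N$ points would be collinear. Hence $\mu_*=\mu$ and $V_*=V/a$.

If $c=0$, the two determinants agree and $a=1$. Under the other hypothesis, suppose $a\neq1$; by symmetry take $a>1$. By (A.1), $\kappa u(s_i)=a\kappa^*u(as_i)$ on $J=\{i:x_i\ne\mu,\ w_i>0\}$, so the $s_i$ with $i\in J$ are equal. By (3.1), the points in $J$, of which there are at least $p+6$, are then equidistant from their own mean in the metric of their own covariance matrix. This imposes a polynomial equation. The equation is not an identity, as is seen by putting one point at the mean of the others. So it has probability 0. □

**Conventions and standard inequalities.** From now on take $t=0$ and $\Sigma=I$, by equivariance. Passing to subsequences, assume $\gamma_n\to\gamma$ and $\varepsilon_n\to\varepsilon$.

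We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|a\|_n^2=\operatorname{ave}a_i^2$. The matrix $Z$ has rows $z_i'$, and $S_v=\operatorname{ave}(v_iz_iz_i')$ for $v\in\mathbb R^n$. Constants $C$ do not depend on $n$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to 1.

We use four standard facts. For (F2) see Ledoux (2001), Chapter 5. For the others see Vershynin (2018): Theorem 4.6.1 and its proof, Theorem 6.2.1 and Theorem 7.4.1.

- (F1) For nonrandom $|b_i|\le1$, $\|\operatorname{ave}b_i(z_iz_i'-I)\|\le C\gamma_n^{1/2}$ with probability at least $1-2e^{-p}$.
- (F2) An $\ell$-Lipschitz function of $Z$, or of a standard normal vector, differs from its mean by more than $x$ with probability at most $2\exp\{-x^2/(C\ell^2)\}$.
- (F3) (Hanson–Wright.) If $\xi$ has independent standard normal or symmetric $\pm1$ entries, then $P(|\xi'M\xi-\operatorname{tr}M|>x)\le2\exp\{-C^{-1}\min(x^2/|M|^2,\,x/\|M\|)\}$.
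- (F4) (Sudakov.) The maximum of $m$ centered jointly normal variables with pairwise $L^2$ distances at least $d$ has mean at least $d(\log m)^{1/2}/C$.

LEMMA A.1.

(i) *W.h.p., $\|Z\|^2\le Cn$, and hence $|\operatorname{ave}a_iz_i|\le C\|a\|_n$ for all $a$.*

(ii) *W.h.p., $\max_i n^{-1}\sum_{j\ne i}(z_i'z_j)^4/p^2\le4$.*

(iii) *There are $\theta_n=o_P(1)$ such that, for all $a\in\mathbb R^n$ and all symmetric $K$ with trace 0,*

$$\big|\,p^{-1}|\operatorname{ave}a_i(z_iz_i'-I)|^2-\gamma_n\|a\|_n^2\,\big|\le\theta_n\|a\|_n^2, \tag{A.2}$$

$$\operatorname{ave}(z_i'Kz_i/p)^2\le(\gamma_n+\theta_n)|K|^2/p. \tag{A.3}$$

(iv) *For each $\eta>0$ there is $d>0$ such that, w.h.p., no slab $\{x:|e'x-m|\le d\}$ with $|e|=1$ contains more than $(\gamma+\eta)n$ observations.*

PROOF. Part (i) follows from (F1). In (ii), the summands are i.i.d. given $z_i$, with mean at most 3 and bounded fourth moment. The bound therefore fails for a given $i$ with probability $O(n^{-2})$.

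For (iii), put $Y_i=(z_iz_i'-I)/p$, so that $|Y_i|^2=1-1/p$. Let $\Gamma$ have zero diagonal and off-diagonal entries $\operatorname{tr}(Y_iY_j)=(z_i'z_j/p)^2-1/p$. Then (A.2) holds with $\theta_n=\gamma_n\|\Gamma\|+1/n$.

The $Y_i$ are centered, with covariance operator $2/\{p(p+2)\}$ times the identity on the traceless symmetric matrices. So each term of $E\operatorname{tr}\Gamma^4$ with four distinct indices is at most $p^2(2/p^2)^4$. Each of the other $O(n^3)$ terms is at most $E\Gamma_{12}^4=O(p^{-4})$. Hence $\gamma_n^4E\|\Gamma\|^4=O(p^{-2}+n^{-1})$. For (A.3), take $a_i=z_i'Kz_i/p$, note that $\|a\|_n^2=p^{-1}\operatorname{tr}\{K\operatorname{ave}a_i(z_iz_i'-I)\}$, and use the Cauchy–Schwarz inequality with (A.2).

For (iv), choose $M$ so that w.h.p. all but $\eta n/3$ of the $R_i$ lie in $[1/M,M]$. Condition on the radii and discard the other points. Constants may now depend on $\eta$, but not on $d\le1$. Only $|m|\le\sqrt{Mp}+1$ matters. Round $e$ and $m$ to $d$-nets, of sizes at most $(3/d)^p$ and $C\sqrt p/d$. By (i), this changes $e'x_i-m$ by at most $Cd$ for all but $\eta n/3$ of the remaining points. A violation thus gives a slab from the net, of half-width $Cd$, containing at least $(\gamma+\eta/3)n$ of them. The density of $e'z_i$ is bounded uniformly in $p\ge3$, so this has probability at most

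$$(3/d)^p\,(C\sqrt p/d)\,2^n(Cd)^{(\gamma+\eta/3)n},$$

which tends to 0 for small $d$. □

At the estimate, put $v_i=w_iR_i$, $y_i=x_i-\hat\mu$ and $A=\hat V^{-1}$. By (3.1), $S_v=\hat V+\bar w\hat\mu\hat\mu'$.

LEMMA A.2. *There is $\eta_0>0$ such that, w.h.p., at least $(\gamma+2\eta_0)n$ of the $w_i$ are at least $1/C$, and*

$$\kappa,\ w_i,\ v_i,\ |\hat\mu|\le C,\qquad 1-h_i\ge1/C,\qquad I/C\le\hat V\le S_v\le CI .$$

PROOF. *Step 1: the lower bound on $\hat V$.* Choose $b$ and $\eta_0$ with $\rho(b)<1$ and $1-\varepsilon/\rho(b)>\gamma+2\eta_0$. By (1.2), at least $(\gamma+2\eta_0)n$ indices have $s_i\le b$, and so $w_i\ge\kappa u(b)$. Lemma A.1(iv) and (3.1) then give $\hat V\ge\kappa u(b)\eta_0d^2I$.

By tightness, $(0,\lambda I)$ satisfies (1.2) w.h.p. for a large fixed $\lambda$. Hence $p^{-1}\log\det\hat V\le c+\log\lambda$. It follows that $\kappa\le C$, $\hat V\ge I/C$ and $\bar w\ge1/C$, and that $w_i$ and $w_is_i$ are bounded.

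*Step 2: the leverages.* Fix $i$ with $s_i>0$. For $r>0$ and $\beta<1$, replace $A$ by

$$(1-\beta)A+rAy_iy_i'A/(ps_i).$$

The distances become $s_j^*=(1-\beta)s_j+r\pi_j$, where $\pi_j=(y_j'Ay_i)^2/(p^2s_i)$. We have $\pi_i=s_i$, $\sum_j w_j\pi_j=1/\gamma_n$ and $\sum_jw_js_j=n$. Concavity, applied to the terms $j\ne i$, gives

$$\kappa\sum_j\{\rho(s_j^*)-\rho(s_j)\}\le\kappa\{\rho((1-\beta+r)s_i)-\rho(s_i)\}+\frac{r(1-h_i)}{\gamma_n}-\beta(n-w_is_i). \tag{A.4}$$

If the right side is nonpositive, minimality forbids an increase in $\det A$, so

$$(1-\beta)^{p-1}(1-\beta+r)\le1. \tag{A.5}$$

This applies with $\beta=(\kappa+1/\gamma_n)/(n-\kappa)=O(1/p)$ and any $r$ such that $r(1-h_i)\le1$. Every such $r$ is therefore at most $C$, and $1-h_i\ge1/C$.

*Step 3: the upper bounds.* By the Cauchy–Schwarz inequality,

$$R_ip^2=(z_i'y_i+z_i'\hat\mu)^2\le(z_i'S_vz_i)(ps_i+1/\bar w).$$

Thus $v_i\le(z_i'S_vz_i/p)(w_is_i+C/p)$. Let $i$ maximize $v_i$. Given $\eta>0$, choose $M$ so that w.h.p. at most $\eta n$ of the $R_j$ exceed $M$. Apply Lemma A.1(ii) to those indices $j\neq i$, and Lemma A.1(i) to the rest, for which $v_j\le CM$. This gives

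$$z_i'S_vz_i/p\le(\gamma_n+2\sqrt\eta)v_i+CM.$$

Hence $v_i\le(h_i+C\sqrt\eta+C/p)v_i+CM$, with $C$ independent of $\eta$. By Step 2, a small $\eta$ gives $\max_j v_j\le C$. Then $S_v\le CI$ and $\bar w|\hat\mu|^2\le C$. □

The next two lemmas concern $\gamma>0$. In them $v$ is a variable vector, and

$$Q=S_v^{-1},\qquad \delta_j=\operatorname{tr}(Q^j)/p,\qquad T_i=1/(1+\gamma_n\delta_1v_i).$$

LEMMA A.3. *Let $\gamma>0$ and fix $C$. Uniformly over $v\in[0,C]^n$ with $S_v\ge I/C$,*

$$\operatorname{ave}\big|z_i'Q^jz_i/p-\delta_jT_i^j\big|=o_P(1),\qquad j=1,2 .$$

PROOF. On the stated set, replacing $Q$ by $(S_v+\eta I)^{-1}$ throughout changes the left side by $O(\eta)$. It thus suffices to treat this version, call it $F_v(Z)$, for fixed $\eta>0$ and all $v\in[0,C]^n$.

Fix $v$, and let $Q_i$ be $Q$ with the $i$th observation omitted. Then

$$Qz_i=Q_iz_i/(1+\gamma_nv_iz_i'Q_iz_i/p).$$

Given $Q_i$, the variable $z_i'Q_i^jz_i/p$ has mean $\operatorname{tr}(Q_i^j)/p$ and variance $O(1/p)$. This mean differs from $\delta_j$ by $O(1/p)$. Hence $\sup_vEF_v\to0$.

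On $\mathcal Z=\{\|Z\|^2\le Cn\}$, the resolvent identity shows that $Q^j$ and $ZQ^jZ'/p$ are $O(n^{-1/2})$-Lipschitz functions of $Z$ in the Frobenius norm. The average absolute diagonal entry of an $m\times m$ matrix is at most $m^{-1/2}$ times its Frobenius norm. So $F_v$ is $O(1/n)$-Lipschitz on $\mathcal Z$. Applying (F2) to a bounded Lipschitz extension gives, for fixed $x>0$ and large $n$,

$$P(F_v>x,\ Z\in\mathcal Z)\le2\exp(-x^2n^2/C).$$

On $\mathcal Z$, $F_v$ is also $O(1)$-Lipschitz in $v$ for the maximum norm. A union bound over a grid of $e^{O(n)}$ vectors finishes the proof. □

LEMMA A.4. *If $\gamma>0$, the weights of the estimate satisfy*

$$|\operatorname{ave}w_ix_i|^2=\gamma_n\operatorname{ave}(w_i^2R_i)+o_P(1).$$

PROOF. *Step 1: a problem that ignores signs.* Let $\rho_*(y)=\sup_{s\ge0}\{\rho(s)-ys\}$. Then $\rho(s)\le\rho_*(y)+ys$, with equality when $y=u(s)$. For a variable $v\ge0$, write $w_i=v_i/R_i$ and

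$$\phi(v)=\inf_{b>0}\{\operatorname{ave}\rho_*(bw_i)+b\}.$$

Any $(\mu,V)$ with $\operatorname{ave}(w_is_i)=1$ has $\operatorname{ave}\rho(s_i)\le\phi(v)$. This applies to $(0,S_v)$. For the estimate and its own vector $\hat v$, equality holds, with $b=1/\kappa$.

Let $\mathcal V$ consist of the $v\ge0$ such that $\phi(v)\le\varepsilon_n$, all $v_i$ and $w_i$ are at most $C$, and at least $(\gamma+2\eta_0)n$ of the $w_i$ are at least $1/C$. This set depends only on the radii. W.h.p. it contains $\hat v$, and by Lemma A.1(i) and (iv) the eigenvalues of $S_v$ are bounded away from 0 and $\infty$ uniformly on $\mathcal V$. Define

$$J_v(Z)=pc\,\phi(v)+\log\det S_v,\qquad J(Z)=\inf_{v\in\mathcal V}J_v(Z).$$

For $v\in\mathcal V$ the pair $(0,S_v)$ satisfies (1.2), so $J(Z)\ge pL(\hat\mu,\hat V)$. On the other hand,

$$J_{\hat v}(Z)=pL(\hat\mu,\hat V)+\log(1+\bar w\hat\mu'A\hat\mu).$$

By Lemma A.2 there is therefore a constant $C_0$ such that w.h.p. $\hat v$ lies in

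$$\mathcal N=\{v\in\mathcal V:J_v(Z)\le J(Z)+C_0\}.$$

The set $\mathcal N$ depends only on the $R_i$ and the matrices $z_iz_i'$.

*Step 2: a perturbation.* Let $\Xi_0$ be an independent $n\times p$ standard normal matrix. Let $P_i$ be the projection onto $z_i^\perp$, and obtain $\Xi$, with rows $\xi_i'$, by applying $P_i$ to the $i$th row of $\Xi_0$. Fix $M>0$, put $\zeta=M/\sqrt n$, and set

$$z_i^*=(z_i+\zeta\xi_i)/(1+\zeta^2|\xi_i|^2/p)^{1/2}.$$

Each pair $(z_i,z_i^*)$ consists of two points of the sphere and has an orthogonally invariant law. Hence $(Z,Z^*)$ and $(Z^*,Z)$ have the same law, independently of the radii. We claim that, uniformly on $\mathcal V$,

$$J_v(Z^*)-J_v(Z)=\zeta G_v+o_P(1),\qquad G_v=2\operatorname{ave}(v_iz_i'Q\xi_i). \tag{A.6}$$

Since $\max_i\big||\xi_i|^2/p-1\big|=o_P(1)$, the denominators in $z_i^*$ contribute $-p\zeta^2+o_P(1)$ to the log determinant. Put $D=\operatorname{diag}(v)$ and $U=Z'D\Xi/n$. As $\|\Xi\|=O_P(\sqrt n)$, Taylor expansion shows that the numerators contribute $\zeta G_v+\zeta^2q_v(\Xi)+O_P(p\zeta^3)$, where

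$$q_v(\Xi)=\operatorname{tr}(Q\Xi'D\Xi)/n-\operatorname{tr}(QU'QU)-\operatorname{tr}(QUQU).$$

As a quadratic form in $np$ variables, $q_v$ has operator norm $O(1/n)$, and hence Frobenius norm $O(1)$. Since $|\Xi-\Xi_0|=O_P(\sqrt n)$, replacing $\Xi$ by $\Xi_0$ changes it by $O_P(\sqrt n)$. The mean of $q_v(\Xi_0)$ given the data is

$$p\delta_1\operatorname{ave}\{v_i(1-\gamma_nv_iz_i'Qz_i/p)\}+O(1)=p\operatorname{ave}(v_i\delta_1T_i)+o_P(n)=p+o_P(n).$$

Here we used Lemma A.3 twice, and the identity $\operatorname{ave}(v_iz_i'Qz_i)=p$.

By (F3), a deviation of $xn$ from this mean, with $0<x<1$, has probability at most $2\exp(-x^2n^2/C)$. W.h.p., $q_v(\Xi_0)/n$ is $O(1)$-Lipschitz on $\mathcal V$ for the maximum norm. A union bound over a net of $e^{O(n)}$ points gives $q_v(\Xi)=p+o_P(n)$ uniformly. The terms in $\zeta^2$ cancel, and (A.6) follows.

*Step 3: the set $\mathcal N$ is small.* Given the data, $G_v$ is a centered Gaussian process with bounded variance. Apply (A.6) at a $v$, chosen from the data, with $J_v(Z)\le J(Z)+1/n$. This gives $J(Z^*)\le J(Z)+o_P(1)$. By exchangeability, also $J(Z)\le J(Z^*)+o_P(1)$. Now (A.6) and the definition of $\mathcal N$ give

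$$\zeta\sup_{v\in\mathcal N}(-G_v)\le C_0+o_P(1).$$

Neither $G_v$ nor $C_0$ depends on $M$, which is arbitrary. Therefore, for each $x>0$,

$$\sup_{v\in\mathcal N}(-G_v)\le x\sqrt n\quad\text{w.h.p.} \tag{A.7}$$

Put $\ell_i(v)=v_i|P_iQz_i|/\sqrt p$. The conditional $L^2$ distance between $G_v$ and $G_{\tilde v}$ is at least $2\gamma_n^{1/2}\|\ell(v)-\ell(\tilde v)\|_n$. We have $|P_iQz_i|^2/p=z_i'Q^2z_i/p-(z_i'Qz_i/p)^2$. So Lemma A.3 gives, uniformly on $\mathcal V$,

$$\operatorname{ave}\Big\{\ell_i(v)-\frac{\omega v_i}{1+\gamma_n\delta_1v_i}\Big\}^2=o_P(1),\qquad \omega^2=\delta_2-\delta_1^2 .$$

Here $\omega^2$ is the variance of the eigenvalues of $Q$. It is comparable to that of the eigenvalues of $S_v$, which is $\gamma\|v\|_n^2+o_P(1)$ by (A.2). Since $\|v\|_n\ge\operatorname{tr}(S_v)/p$, both $\omega$ and $\delta_1$ are bounded away from 0 and $\infty$.

Fix $\eta>0$, and suppose $\mathcal N$ contains more than $e^{\eta n}$ points that are $\eta$-separated in $\|\cdot\|_n$. A fixed fraction of them have $(\delta_1,\omega)$ in a common square whose side is a small multiple of $\eta$. The derivative of $y\mapsto\omega y/(1+\gamma_n\delta_1y)$ is bounded away from 0 on $[0,C]$. So the corresponding $G_v$ are $\eta/C$-separated in $L^2$. By (F4) and (F2), the supremum in (A.7) then exceeds $\eta^{3/2}\sqrt n/C$ with conditional probability tending to 1. In view of (A.7), the supposition has probability tending to 0. Thus w.h.p. $\mathcal N$ has an $\eta$-net of at most $e^{\eta n}$ points.

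*Step 4: the signs.* Condition on the $R_i$ and the $z_iz_i'$. This fixes $\mathcal N$, the net and $\|Z\|$, and leaves the signs of the $z_i$ independent and symmetric. For $v\in\mathcal N$ put $a_i=w_iR_i^{1/2}$, which is bounded since $a_i^2=w_iv_i$. By (F3), for $0<x<1$,

$$P\big(\big||\operatorname{ave}a_iz_i|^2-\gamma_n\|a\|_n^2\big|>x\big)\le2\exp(-x^2n/C).$$

For small $\eta$ we may take a union bound over the net. Moreover $(a_i-\tilde a_i)^2=|w_i-\tilde w_i||v_i-\tilde v_i|$, so passing to the net moves $a$ by at most $C\sqrt\eta$ in $\|\cdot\|_n$. By Lemma A.1(i), the displayed difference is $o_P(1)$ uniformly on $\mathcal N$, and in particular at $\hat v$. □

**Proof of Theorem 4.1.** Now $v$ and $w$ again refer to the estimate.

*The variance estimates.* Put $\delta=\operatorname{tr}(A)/p$ and $T_i=1/(1+\gamma_n\delta v_i)$. We have

$$\operatorname{ave}|z_i'Az_i/p-\delta T_i|=o_P(1),\qquad \big|s_i^{1/2}-(R_iz_i'Az_i/p)^{1/2}\big|\le C/\sqrt p. \tag{A.8}$$

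For $\gamma>0$, the first relation follows from Lemmas A.3 and A.1(i), because $A-S_v^{-1}$ has bounded norm and rank at most 1. For $\gamma=0$, it follows from (A.3) with $K=A-\delta I$. The second is the triangle inequality.

By (A.8), $\operatorname{ave}|w_is_i-\delta v_iT_i|=o_P(1)$. The map $y\mapsto y/(1-\gamma_ny)$ takes $w_is_i$ to $g_i$ and $\delta v_iT_i$ to $\delta v_i$. It is Lipschitz on the relevant range by Lemma A.2. Hence $\|g-\delta v\|_n=o_P(1)$, and

$$\hat\tau=\operatorname{ave}v_i+o_P(1),\qquad \hat\sigma=\frac{\operatorname{ave}v_i^2}{\hat\tau^2}+o_P(1),\qquad \hat\alpha\hat\tau=\frac{\operatorname{ave}(w_i^2R_i)}{\bar w^2}+o_P(1). \tag{A.9}$$

These are bounded away from 0 and $\infty$ w.h.p., by Lemma A.2 and tightness. Put $W=\hat V-\hat\tau I$, so that

$$W=\operatorname{ave}v_i(z_iz_i'-I)-\bar w(\hat\mu\hat\mu'-|\hat\mu|^2I/p).$$

We shall prove

$$\frac{\bar w^2|\hat\mu|^2}{\gamma_n}=\operatorname{ave}(w_i^2R_i)+o_P(1),\qquad \frac{|W|^2}{p\gamma_n}=\operatorname{ave}v_i^2+o_P(1),\qquad \frac{\|W\|}{|W|}=o_P(1). \tag{A.10}$$

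With (A.9), this gives part (a).

CASE I ($\gamma>0$). The first relation is Lemma A.4, and the second follows from (A.2). The third holds because $\|W\|\le C$ while $|W|$ is of order $\sqrt p$.

CASE II ($\gamma=0$). For $b$ in a compact subinterval of $(0,\infty)$ that contains $\delta$ w.h.p., put

$$m(b)=\operatorname{ave}\{u(bR_i)R_i^{1/2}z_i\},\qquad M(b)=p^{-1/2}\operatorname{ave}\{u(bR_i)R_i(z_iz_i'-I)\}.$$

The scalar coefficients and their derivatives in $b$ are bounded, by Condition 3.1. For fixed $b$,

$$\frac{|m(b)|^2}{\gamma_n}-\operatorname{ave}\{u^2(bR_i)R_i\},\qquad \frac{|M(b)|^2}{\gamma_n}-\operatorname{ave}\{u^2(bR_i)R_i^2\},\qquad \frac{\|M(b)\|^2}{\gamma_n} \tag{A.11}$$

all tend to 0 in probability. Indeed, the off-diagonal terms in the first two expressions have mean 0 and total variances $O(1/p)$ and $O(1/p^2)$, and the third is $O_P(1/p)$ by (F1). The derivatives of $m$ and $M$ in $b$ have mean squared norm $O(\gamma_n)$. By the Cauchy–Schwarz inequality, $\gamma_n^{-1/2}m$ and $\gamma_n^{-1/2}M$ are therefore Hölder continuous of order $\frac12$, with constants $O_P(1)$. So the convergence in (A.11) is uniform in $b$.

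Let $e_i=u(s_i)-u(\delta R_i)$ and $K=A-\delta I$. Both $1+s_i$ and $1+\delta R_i$ are at least $(1+R_i)/C$. Expanding $s_i$ and using the bound on $u'$, we get

$$(1+R_i)|e_i|\le C\big(|z_i'Kz_i|+|z_i'A\hat\mu|+|\hat\mu|^2\big)/p .$$

Also $|K|\le|A-I/\hat\tau|\le C|W|$. With $\Delta=|\hat\mu|+|W|/\sqrt p$, (A.3) and Lemma A.1(i) give $\|(1+R)e\|_n=o_P(1)\Delta$. By Lemma A.1(i) and (A.2),

$$|\bar w\hat\mu-\kappa m(\delta)|+|p^{-1/2}W-\kappa M(\delta)|=o_P(1)\Delta .$$

It follows first that $\Delta=O_P(\gamma_n^{1/2})$, and then that these errors are $o_P(\gamma_n^{1/2})$. Now (A.11) at $b=\delta$ gives (A.10).

*Part (b).* Write $B=B_0(B'B)^{1/2}$ with $B_0'B_0=I$. Rotating the data rotates $\hat\mu$ and $\hat V$, and leaves $\hat\alpha$, $\hat\sigma$ and $\hat\tau$ unchanged. We may therefore replace $B_0$ by $G(G'G)^{-1/2}$, where $G$ is an independent $p\times k$ standard normal matrix. Put $e=\hat\mu/|\hat\mu|$ and $W_0=W/|W|$. Since $G'G/p\to I$, part (a) shows that

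$$\{n/(\hat\alpha\hat\tau)\}^{1/2}B_0'\hat\mu=G'e+o_P(1),\qquad (n/\hat\sigma)^{1/2}(B_0'\hat VB_0/\hat\tau-I)=G'W_0G+o_P(1).$$

Given the data, $G'e$ is standard normal. The eigenvalues of $W_0$ have sum 0 and sum of squares 1, and tend to 0 uniformly by (A.10). Diagonalizing $W_0$ and applying Lyapunov's theorem gives $G'W_0G\to_dN_k$. Replacing $G$ by $(I-ee')G$ changes this matrix by $O_P(\|W_0\|)$ and makes it conditionally independent of $G'e$. So the two limits are independent. Slutsky's theorem and the delta method complete the proof. □

**Proof of Theorem 5.1.** Choose events of probability tending to 1 on which the bounds of Lemma A.2 hold, the errors in (A.8) and (A.9) tend to 0 uniformly, and the empirical law of the $R_i$ tends to the point mass at 1. Take any sequence of samples from these events.

Every subsequence has a further subsequence along which $\delta$ and $\kappa$ converge, and the empirical law of the $s_i$ converges to the law of a variable $S$. We keep the letters $\delta$ and $\kappa$ for the limits, and put $\lambda=1/\delta$. By (A.8), $S=\delta/\{1+\gamma\delta\kappa u(S)\}$. Together with the definition of $\kappa$ and (1.2), this gives

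$$\lambda S+\gamma\kappa\psi(S)=1\ \text{ a.s.},\qquad \kappa E\psi(S)=1,\qquad E\rho(S)\le\varepsilon . \tag{A.12}$$

In particular $\lambda S\le1$ and $\lambda ES=1-\gamma$. By (A.9), both $\hat\sigma$ and $\hat\alpha\hat\tau$ tend to $Eu^2(S)/\{Eu(S)\}^2$. This equals 1 exactly when $u(S)$, and hence $S$, is constant. It therefore suffices to show that $S$ is always constant in case (a), and never constant in case (b).

(a) Suppose the support of $S$ contains $s_1<s_2$, where $s_2$ is its largest point. We claim that $\rho(s_2)\ge\lambda s_2$. This is clear if $\rho(s_2)=1$.

Otherwise put $q=u(s_2)/\{1-\rho(s_2)\}$. Log-concavity makes $u/(1-\rho)$ nondecreasing, so $\psi(s_1)\le s_1q\{1-\rho(s_1)\}$. Also $\psi(s_2)\ge s_1q\{1-\rho(s_2)\}$. By (A.12) and the concavity of $\rho$,

$$\lambda(s_2-s_1)=\gamma\kappa\{\psi(s_1)-\psi(s_2)\}\le\gamma\kappa qs_1\{\rho(s_2)-\rho(s_1)\}\le\gamma\kappa q\rho(s_2)(s_2-s_1).$$

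Consequently

$$\lambda s_2\{1-\rho(s_2)\}\le\gamma\kappa\psi(s_2)\rho(s_2)=(1-\lambda s_2)\rho(s_2),$$

which is the claim. By concavity, $\rho(S)\ge\lambda S$ almost surely. Taking expectations gives $\varepsilon\ge1-\gamma$, contrary to Condition 4.1.

(b) Here $\gamma>0$, and (1.2) is an equality because $c=0$. If $S$ were constant, it would equal $s_0$, and $\kappa$ would equal $1/\psi(s_0)$. Choose indices $i$ with $s_i\to s_0$. Fix $r>0$, and take $\beta=b/p$ in (A.4), where

$$b>b_0(r)=r+\gamma\kappa\{\rho((1+r)s_0)-\rho(s_0)-r\psi(s_0)\}.$$

The right side of (A.4) tends to $\{b_0(r)-b\}/\gamma<0$, so (A.5) gives $\log(1+r)\le b$. Hence $\log(1+r)\le b_0(r)$ for all $r>0$. Comparing the terms in $r^2$ as $r\to0$ gives $\gamma\kappa s_0^2|\rho''(s_0)|\le1$, contrary to (5.1). □
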